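# The Price of Decoupling: Effective Rank Is the Exchange Rate Between Feedback and Uploads in Split Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary networks let Split Federated Learning (SFL) drop the gradients that the server returns to its clients, and zeroth-order (ZO) updates let the clients drop backpropagation. We determine, up to logarithmic factors, the worst-case communication cost of each saving when the goal is a stationary point of the end-to-end loss. For a smooth nonconvex loss and a cut layer of width $q$, standard SFL sends about $W=qL\Delta\sigma^2/\epsilon^4$ bits in each direction. We prove that, for wide cuts and effective rank $\kappa$, every protocol with $U$ uplink bits and $D$ downlink bits satisfies $D+U/\kappa=\tilde\Omega(W)$. The bound allows unlimited interaction, unlimited local computation and arbitrary auxiliary networks. Standard SFL is therefore optimal in total communication, and any protocol with substantially less feedback must upload $\kappa$ times more. A protocol with forward-only clients attains this upload cost with the least possible feedback. Thus the factor $\kappa$ is caused by decoupling, and client-side backpropagation cannot remove it. When the individual sample losses are smooth, the factor grows to $\kappa\sigma/\epsilon$.

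## I. Introduction

In SFL [2], clients evaluate the first layers of a model and a server evaluates the rest. Every training example causes two transmissions: its cut-layer activation goes up, and the gradient at that activation comes down. A line of work removes the second transmission by training the client against a small auxiliary network [3]–[5].

Kou, Chen, Yang and Shen [1] go one step further. In their HERON-SFL, clients minimize the auxiliary loss with forward passes only. Under a low effective rank assumption, they state a dimension-independent rate for the end-to-end gradient, with no gradient feedback and no additional uploads. Their analysis, however, treats an estimator of the auxiliary gradient as an estimator of the end-to-end gradient. The two need not be related: with a constant auxiliary loss, the client never moves. This leaves the underlying question open: *can any protocol reach end-to-end accuracy with little feedback and no additional uploads, and if not, is the cost due to the missing feedback or to the missing backpropagation?*

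We answer both parts. Let $L$ be the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance and $\epsilon$ the target gradient norm. Put

$$T=\frac{L\Delta}{\epsilon^2},\qquad W=qT\,\frac{\sigma^2}{\epsilon^2}.$$

Mini-batch SGD needs order $T$ steps, and standard SFL sends order $W$ numbers in each direction. Our contributions are as follows.

- **A lower bound for all protocols.** We prove that $D+U/\kappa=\tilde\Omega(W)$ and $D=\tilde\Omega(\kappa T)$. Each party knows its own sub-model completely and may compute anything. To our knowledge, this is the first lower bound of order $\epsilon^{-4}$ on the bits needed for nonconvex learning that places no restriction on the algorithm.
- **Matching protocols.** Standard SFL attains $U,D=\tilde O(W)$. A protocol in which the server supplies the signs of the clients' ZO updates attains $U=\tilde O(\kappa W)$ and $D=O(\kappa T)$. Intermediate amounts of feedback do not help.
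- **Variance reduction needs feedback.** With smooth sample losses, the cost with full feedback improves to order $\epsilon^{-3}$. The cost with little feedback remains of order $\kappa\epsilon^{-4}$.

The asymmetry has a simple source. The client's gradient is $J^\top v$, where the client knows the Jacobian $J$ and the server knows the cut-layer gradient $v$. A bit about $v$ is useful for all $\kappa$ relevant coordinates of the product, whereas a bit about $J$ is useful for only one. We show that interaction cannot overcome this, and that a loss of effective rank $\kappa$ can force the parties to compute nearly $T$ unrelated products.

## II. Related Works

### A. Split Federated Learning

Local auxiliary losses were introduced into SFL in [3] and developed in [4]. FSL-SAGE [5] periodically aligns the auxiliary network with the server, and proves convergence when the server's gradients are learnable by that network. Bae and Ahn [6] also point out that auxiliary losses abandon the end-to-end objective. Other hybrid ZO and first-order (FO) schemes retain some server feedback [7], [8]. Our lower bound covers all of these designs and all compression schemes.

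### B. Zeroth-Order Optimization

Dimension-independent ZO rates under low effective rank were proved in [9], and are also known under pointwise curvature conditions like ours [10]. One-bit ZO updates with shared seeds appear in [11]. Our upper bounds combine these ideas. The main contribution is the lower bound.

### C. Lower Bounds

The oracle complexity of finding stationary points is known [12], [13]. Lower bounds for compressed nonconvex training, such as [14], restrict the form of the algorithm. Unrestricted bit lower bounds exist for convex optimization [15] and for discrete local search [16].

Our proof borrows several ideas. Hadar, Liu, Polyanskiy and Shayevitz [17] determined the total communication needed to estimate a correlation, and we use their device of shifting a correlation by shared randomness. Lemma 2 is an asymmetric matrix analogue of the correlation inequality of Chakrabarti and Regev [18]. Lemma 4 uses density-restoring partitions [19], which were applied to related search problems in [21]. The problem of finding common elements of random sets was studied in [20]. The square-root scaling in our hard function resembles Bourgain's embedding of trees [22].

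## III. Preliminaries

### A. The Split Model

The parameters are $\theta=(\theta_c,\theta_s)$, with $\theta_c\in\mathbb R^d$, and training starts at $0$. A random example $\xi$ from the clients' pooled data produces smashed data $g(\theta_c;\xi)\in\mathbb R^q$, which includes any label. The server has a loss $\ell(\theta_s;z)$. The end-to-end objective is

$$F(\theta)=\mathbb E_\xi f(\theta;\xi),\qquad f(\theta;\xi)=\ell\big(\theta_s;g(\theta_c;\xi)\big).$$

### B. Protocols and Their Cost

We merge all clients and the Fed-Server into one party, the *client side*, whose internal communication is free. It knows $g$ and the data. The server knows $\ell$. The parties share randomness and exchange bits interactively, at most $U$ upward and at most $D$ downward. Everything the server sends counts toward $D$, including the weights of an aligned auxiliary network.

At the end, the client side holds $\hat\theta_c$ and the server holds $\hat\theta_s$. A protocol is *$\epsilon$-accurate* on a class of instances if $\|\nabla F(\hat\theta)\|\le\epsilon$ with probability at least $2/3$ on every instance in the class.

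## IV. Proposed Algorithm: SIGN-SFL

A ZO update is a random direction multiplied by a scalar. SIGN-SFL takes the scalar from the server, as one bit. Fix a step length $\eta$ and a batch size $B$, and put $h=\lceil\kappa\rceil$ and $\mu=\eta/\sqrt h$. Each round has four stages.

**1. Directions.** All clients generate $u_1,\dots,u_h\sim\mathcal N(0,I_d)$ from a shared seed.

**2. Forward passes and uploads.** For each $i$, the clients draw a fresh batch of $B$ examples and upload its smashed data at $\theta_c\pm\mu u_i$. They do not wait for a reply.

**3. Server update.** Let $\hat F_i$ be the average loss on batch $i$. The server computes

$$c_i=\frac{\hat F_i(\theta_c+\mu u_i,\theta_s)-\hat F_i(\theta_c-\mu u_i,\theta_s)}{2\mu},\qquad \hat H_s=\nabla_{\theta_s}\hat F_1(\theta_c+\mu u_1,\theta_s),$$

and moves $\theta_s$ by $-\eta\hat H_s/\|\hat H_s\|$, with $0/0=0$.

**4. Broadcast.** The server sends the $h$ bits $s_i=-\operatorname{sign}(c_i)\in\{\pm1\}$. Every client moves $\theta_c$ by $\frac\eta h\sum_i s_iu_i$.

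The output is $(\theta_c+\mu u,\theta_s)$, where $\theta$ is the starting point of a uniformly chosen round and $u$ is a fresh standard Gaussian vector.

## V. Theoretical Analysis

### A. Upper and Lower Bounds

**Assumption 1 (Smoothness and gap).** *$\|\nabla^2F\|\le L$ everywhere, and $F(0)-\inf F\le\Delta$.*

**Assumption 2 (Bounded variance).** *$\mathbb E_\xi\|\nabla f(\theta;\xi)-\nabla F(\theta)\|^2\le\sigma^2$ for all $\theta$.*

**Assumption 3 (Effective rank).** *At every point, the block of columns of $\nabla^2F$ that belongs to $\theta_c$ has nuclear norm at most $\kappa L$, where $\kappa\ge1$.*

**Assumption 4 (Polynomial growth).** *The maps $g(\cdot;\xi)$ and $\ell$ are $C^2$. At any point $x$, their derivatives of order $0$, $1$ and $2$ have norm at most $M(1+\|x\|)^3$.*

**Assumption 5 (Smooth sample losses; used only where stated).** *$\mathbb E_\xi\|\nabla f(\theta;\xi)-\nabla f(\theta';\xi)\|^2\le L^2\|\theta-\theta'\|^2$ for all $\theta,\theta'$.*

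**Remark 1.** Assumption 3 concerns the end-to-end loss and is pointwise. The condition in [1] concerns the auxiliary loss and bounds its Hessian from above on a neighborhood. Assumption 4 only ensures that activations can be rounded. The notation $\tilde O$ hides logarithms of the problem parameters, including $d$ and $M$.

**Theorem 1 (Upper bounds).** *Let Assumptions 1–4 hold, with $\sigma\ge\epsilon$ and $T\ge1$.*

*(a) With $\eta=\Theta(\epsilon/L)$ and $B=\Theta(\sigma^2/\epsilon^2)$, SIGN-SFL is $\epsilon$-accurate after $O(T)$ rounds, with $U=\tilde O(\kappa W)$ and $D=O(\kappa T)$.*

*(b) SFL with gradient feedback is $\epsilon$-accurate with $U,D=\tilde O(W)$. If Assumption 5 holds and $T\ge\sigma/\epsilon$, this improves to $U,D=\tilde O(W\epsilon/\sigma)$.*

**Theorem 2 (Main lower bound).** *There are absolute constants $c,C>0$ with the following property. Suppose that*

$$\sigma\ge\epsilon,\qquad T\ge C,\qquad \kappa\ge C\log(q\sigma/\epsilon),\qquad q\ge C\kappa T.$$

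*Then, for some $d\le q$ and some $M$ polynomial in the parameters and their reciprocals, every protocol that is $\epsilon$-accurate under Assumptions 1–4 satisfies*

$$D+\frac U\kappa\ \ge\ \frac{c}{\log^4T}\cdot\frac{qL\Delta\sigma^2}{\epsilon^4},\qquad\qquad D\ \ge\ \frac{c}{\log^3T}\cdot\frac{\kappa L\Delta}{\epsilon^2}.$$

*This holds even with one client and a frozen server model.*

**Theorem 3 (Smooth sample losses).** *Under the conditions of Theorem 2 and $T\ge C\sigma/\epsilon$, every protocol that is $\epsilon$-accurate under Assumptions 1–5 satisfies*

$$D+\frac{\epsilon}{\kappa\sigma}\,U\ \ge\ \frac{c}{\log^4T}\cdot\frac{qL\Delta\sigma}{\epsilon^3},\qquad\qquad D\ \ge\ \frac{c}{\log^3T}\cdot\frac{\kappa L\Delta}{\epsilon^2}.$$

### B. Communication Cost Analysis

Table I combines the theorems. The symbols $\ll$ and $\gg$ denote separation by a polylogarithmic factor.

**Table I. Least total communication for a given downlink budget.**

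| Downlink budget | Least $U+D$ | Attained by |
|---|---|---|
| $\ll\kappa T$ | no accurate protocol exists | — |
| $\gg\kappa T$ and $\ll W$ | $\tilde\Theta(\kappa W)$ | SIGN-SFL (forward-only clients) |
| $\gg W$ | $\tilde\Theta(W)$ |standard SFL |

Under Assumption 5, both the threshold $W$ and the cost in the last row become $W\epsilon/\sigma$. The cost in the middle row does not change.

*1) The cost of decoupling.* Feedback below the threshold leaves the full factor $\kappa$ in place. A guarantee that beats the table must assume more about the server, as the learnability condition of [5] does.

*2) The cost of lean clients.* The lower bounds allow the client to backpropagate, and a forward-only client matches them. In the middle row, giving up backpropagation costs at most logarithmic factors in communication.

**Remark 2 (Scope).** The bounds are worst-case statements and require a wide cut. The hard server is a large model unknown to the clients, as in fine-tuning with a pretrained back end. Some such condition is necessary, since a small server model could simply be downloaded.

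## VI. Conclusion

For wide cuts, one bit of server feedback is worth $\kappa$ uploaded bits, up to logarithms. Standard SFL minimizes total communication, and a hybrid ZO–FO protocol is optimal among protocols with substantially less feedback. Two questions remain: the exact trade-off for narrow cuts, $q\ll\kappa T$, and which natural server architectures allow an auxiliary network to beat the worst case.

## Appendix: Proofs of Theorems

### A. Notation and Standard Tools

The letters $c,C$ denote absolute constants that may change between occurrences. We write $\nu$ for the standard Gaussian measure in any dimension, and use three classical facts.

- **(P) Poincaré inequality.** $\operatorname{Var}_\nu\phi\le\mathbb E_\nu\|\nabla\phi\|^2$.
- **(T) Talagrand's inequality [23].** If $\mathrm{KL}(Q\|\nu)<\infty$ and $G\sim\nu$, there is a map $u$ with $G+u(G)\sim Q$ and $\mathbb E\|u(G)\|^2\le2\,\mathrm{KL}(Q\|\nu)$.
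- **(G) Gebelein's inequality [24].** Let $G,G'$ be jointly Gaussian, each standard, with cross-covariance $\Gamma$. Then square-integrable functions $\phi(G)$ and $\phi'(G')$ have correlation at most $\|\Gamma\|$ in absolute value.

### B. Proof of Theorem 1

*(a)* Condition on the start of a round. Let $H(u)=\nabla F(\theta_c+\mu u,\theta_s)$ and $\bar H=(\bar H_c,\bar H_s)=\mathbb E_\nu H$. By Assumptions 1 and 3, the Laplacian of $F$ in $\theta_c$ is at most $\kappa L$, and the client columns of the Hessian have squared Frobenius norm at most $\kappa L^2$. Since $\mu^2\kappa\le\eta^2$, the heat equation and (P) give

$$\mathbb E_\nu F(\theta_c+\mu u,\theta_s)\le F(\theta)+\tfrac12\eta^2L,\qquad \mathbb E_\nu\|H-\bar H\|^2\le\eta^2L^2. \tag{1}$$

Round the uploads so finely that $c_i$ and $\hat H_s$ change by at most $\sigma/\sqrt B$. Put $\epsilon_1=\eta L+2\sigma/\sqrt B$. Before rounding, $c_i-\langle\bar H_c,u_i\rangle$ is an odd function of $u_i$ whose gradient has root mean square at most $\eta L+\sigma/\sqrt B$. Hence (P) gives $\mathbb E|c_i-\langle\bar H_c,u_i\rangle|\le\epsilon_1$. Also $\mathbb E\|\hat H_s-\bar H_s\|\le\epsilon_1$. The inequality $\langle a,b/\|b\|\rangle\ge\|a\|-2\|a-b\|$ now yields

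$$\mathbb E\langle\bar H_c,s_iu_i\rangle\le-\sqrt{2/\pi}\,\|\bar H_c\|+2\epsilon_1,\qquad \mathbb E\langle\bar H_s,e_s\rangle\le-\|\bar H_s\|+2\epsilon_1, \tag{2}$$

where $e_s=-\hat H_s/\|\hat H_s\|$.

The vectors $s_iu_i$ are independent, and each has density at most $2$ with respect to $\nu$. By (T), we can write $s_iu_i=u_i'+e_i$ with independent standard Gaussians $u_i'$ and $\mathbb E\|e_i\|^2\le2$. The new iterate is therefore

$$\theta^+=(\theta_c+\mu u',\theta_s)+\eta e,\qquad u'=h^{-1/2}\sum_iu_i'\sim\nu,\qquad e=\Big(h^{-1}\sum_ie_i,\ e_s\Big),$$

with $\mathbb E\|e\|^2\le3$. Expanding $F$ at $(\theta_c+\mu u',\theta_s)$ and using (1) and (2),

$$\mathbb EF(\theta^+)\le F(\theta)+\eta\langle\bar H,\mathbb Ee\rangle+4\eta^2L\le F(\theta)-\tfrac\eta2\|\bar H\|+8\eta^2L+8\eta\sigma/\sqrt B .$$

Summing over $R$ rounds and using (1) again,

$$\mathbb E\|\nabla F(\hat\theta)\|\le\frac{2\Delta}{\eta R}+17\eta L+\frac{16\sigma}{\sqrt B}.$$

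This is at most $\epsilon/4$ for the stated parameters, so the output is accurate with probability at least $3/4$.

With probability at least $0.99$, all directions satisfy $\|u_i\|^2\le100\,dhR$. All iterates are then polynomially bounded, so Assumption 4 makes logarithmically many bits per coordinate sufficient. Otherwise we stop the protocol. There are $2BhR$ uploaded activations and $hR$ downlink bits.

*(b)* Let each party take a normalized step of length $\eta=c\epsilon/L$ along its block of a gradient estimate. If the estimate has mean error at most $c\epsilon$, the same descent argument gives accuracy after $O(T)$ steps. A batch of size $O(\sigma^2/\epsilon^2)$ provides such an estimate.

Under Assumption 5, use the SPIDER estimator [25]. Take such a batch every $\lceil\sigma/\epsilon\rceil$ steps, and otherwise add gradient differences on batches of size $\lceil\sigma/\epsilon\rceil$. The errors are martingale increments, which add at most $L^2\eta^2$ to the mean squared error. Polynomially small rounding errors affect neither estimate. ∎

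### C. Preliminary Lemmas for Theorem 2

We first construct a function of low effective rank whose stationary points reveal $K$ hidden unit vectors $v_1,\dots,v_K\in\mathbb R^m$. We then show that recovering these vectors is expensive.

#### 1) The hard function

Fix smooth functions with the following properties.

- $\gamma=0$ on $(-\infty,-1]$ and $\gamma=1$ on $[1,\infty)$. Also $0\le\gamma'\le1$, and $\gamma'\ge\frac12$ on $[-\frac12,\frac12]$.
- $0\le\beta\le1$, with $\beta=1$ on $[-1,1]$ and $\beta=0$ outside $(-2,2)$. Nonnegativity implies $|\beta'|\le C\sqrt\beta$.
- $-1\le\psi'\le0$, with $\psi'=-1$ on $(-\infty,0]$ and $\psi=0$ on $[1,\infty)$.
- $\chi$ is convex, with $\chi=0$ on $[0,2]$ and $\chi'=1$ on $[3,\infty)$.
- $S(y)=\varsigma(\|y\|)\,y/\|y\|$, where $\varsigma$ is nondecreasing, is the identity on $[0,4]$, and is constant on $[5,\infty)$.

Also let $\varphi(y)=(1-100\|y\|^2)_+^3$, and let $\lambda\ge\max\{2,\log_2K\}$ be an even integer.

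The variables are a clock $t\in\mathbb R$ and blocks $x_1,\dots,x_K\in\mathbb R^m$. Define

$$a_k=\sqrt{1+(t-k)^2},\qquad y_k=x_k/\sqrt{a_k},\qquad \omega_k=1-\varphi(y_k-v_k)^2,$$

$$\Omega_k=\Big(64^{-\lambda}+\sum_{j\le\min(k,K)}\omega_j^\lambda\Big)^{1/\lambda},\qquad P_k=\sqrt{a_k^2+a_k\chi(\|y_k\|)^2}-a_k,$$

and

$$F_v=\psi(t-K)+8\sum_{k\ge1}\gamma(t-k)\,\Omega_k+\frac12\sum_{k=1}^K\beta(t-k)\|S(y_k)-v_k\|^2+\sum_{k=1}^KP_k. \tag{3}$$

The first term advances the clock. The second pushes it back if some earlier $y_j$ is far from $v_j$. The third is a *hint* that guides the blocks near the clock. The fourth excludes stationary points at infinity.

**Lemma 1 (Landscape).**

*(i) $F_v\ge0$ and $F_v(0)\le K+2$.*

*(ii) At every point, $\nabla^2F_v$ is a sum of matrices of rank at most $m+1$ whose operator norms sum to at most $C\lambda^2$.*

*(iii) If $\|\nabla F_v\|\le c/\sqrt\lambda$, then $\|y_k-v_k\|<0.1$ for all $k\le K$.*

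*Proof.* Part (i) is immediate. Put $\pi_{jk}=\partial\Omega_k/\partial\omega_j=(\omega_j/\Omega_k)^{\lambda-1}$ for $j\le\min(k,K)$. Hölder's inequality gives $\sum_j\pi_{jk}\le K^{1/\lambda}\le2$. We also have $1/64\le\Omega_k\le3$ and $\sum_{k\le K}1/a_k\le C\lambda$.

*(ii)* The function $\omega_j$ depends only on $(t,x_j)$, and is constant where $\|y_j\|>1.1$. The chain rule gives $\|\nabla^2\omega_j\|\le C/a_j$ and $\|\nabla\omega_j\|^2\le C\omega_j/a_j$. Moreover,

$$\nabla^2\Omega_k=\sum_j\pi_{jk}\nabla^2\omega_j+(\lambda-1)\Big(\sum_j\frac{\pi_{jk}}{\omega_j}\nabla\omega_j\nabla\omega_j^\top-\frac{\nabla\Omega_k\nabla\Omega_k^\top}{\Omega_k}\Big).$$

Only indices $k<t+1$ contribute to the second term of (3). For such $k$, and $j\le k'=\min(k,K)$, we have $a_j\ge a_{k'}/2$. The norms of the displayed pieces thus sum to at most $C\lambda/a_{k'}$. The sum over $k\le K$ is at most $C\lambda^2$. There are at most $Ca_K$ contributing indices $k>K$, and they add $C\lambda$.

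Derivatives of $\gamma$ affect at most two indices and add rank-one pieces of bounded norm, as does $\psi$. At most four hints are active, and each has a bounded Hessian in $(t,x_k)$.

Finally, write $P_k=\sqrt{a^2+\rho^2}-a$, with $a=a_k$ and $\rho=\sqrt a\,\chi(\|x_k\|/\sqrt a)\le\|x_k\|$. As a function of $(a,\rho)$, its Hessian has norm at most $1/a$, and its partial derivatives are bounded by $1$ and $\min(1,\rho/a)$. In the variables $(t,x_k)$,

$$|a'|\le1,\qquad|a''|\le1/a,\qquad\|\nabla\rho\|\le C,\qquad\|\nabla^2\rho\|\le C/\|x_k\|+C/a.$$

Hence $\|\nabla^2P_k\|\le C/a_k$, and these bounds sum to $C\lambda$.

*(iii)* Suppose $\|\nabla F_v\|\le\epsilon'=c/\sqrt\lambda$ with $c$ small. Write $G_k=\nabla_{x_k}F_v$ and $\chi_k=\chi(\|y_k\|)$.

*Large blocks.* Where $\|y_k\|\ge2$, every term of (3) has a nonnegative radial derivative in $x_k$. The term $P_k$ alone gives

$$\|G_k\|\ge\chi_k\,\chi'(\|y_k\|)\big/\sqrt{a_k+\chi_k^2}.$$

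If $\|y_k\|\ge4$, this implies $1\le\chi_k\le2\sqrt{a_k}\|G_k\|$. If $2\le\|y_k\|\le4$, convexity gives $\chi_k\le2\chi'(\|y_k\|)\le2$. In all cases,

$$\|y_k\|\le4+2\sqrt{a_k}\|G_k\|,\qquad\chi_k^2/a_k\le5\|G_k\|. \tag{4}$$

It also follows that $\|y_k\|<4$ whenever $|t-k|<2$.

*Other blocks.* Where $\|y_k\|<4$, every term has a nonnegative derivative in the direction $y_k-v_k$. Therefore

$$\sqrt{a_k}\,\|G_k\|\ge\beta(t-k)\|y_k-v_k\|+8\|\nabla_{y_k}\omega_k\|\sum_{l\ge k}\gamma(t-l)\pi_{kl}. \tag{5}$$

In particular, $\omega_k\le C\epsilon'$ whenever $|t-k|\le1$.

*The clock.* Differentiate $F_v$ in $t$ with all $y_k$ held fixed. The result is

$$\partial_tF_v+\sum_k\frac{a_k'}{2\sqrt{a_k}}\langle y_k,G_k\rangle,$$

which has absolute value at most $C\sqrt\lambda\,\epsilon'$ by (4) and Cauchy–Schwarz.

We now compute the same derivative term by term in (3). By (5) and $|\beta'|\le C\sqrt\beta$, the hints contribute at most $C\sqrt{\epsilon'}$ in absolute value. With $r=\chi_k^2/a_k$, the derivative of $P_k$ in $a_k$ is $(1+r/2)/\sqrt{1+r}-1\in[0,r^2/8]$. By (4), these terms contribute at most $4\epsilon'^2$ in total. For small $c$ we obtain

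$$\Big|\psi'(t-K)+8\sum_{k\ge1}\gamma'(t-k)\Omega_k\Big|\le\frac14. \tag{6}$$

This forces $t>0$. Put $k^*=\min(K,\lceil t\rceil)$. Suppose $\omega_j>1/2$ for some $j\le k^*$. Then $j<t-1$, so an integer $k$ nearest to $t$ has $8\gamma'(t-k)\Omega_k\ge2$. This contradicts (6). Hence $\omega_j\le1/2$ for all $j\le k^*$, and it remains to show that $k^*=K$.

Suppose $k^*<K$, so that $\psi'(t-K)=-1$. Direct calculation gives $\|\nabla_{y_j}\omega_j\|\ge\omega_j$ when $\omega_j\le1/2$. For $j<t-1$, there are at least $a_j/3$ integers $l\in[j,t-1]$. Each has $\gamma(t-l)=1$ and $\pi_{jl}\ge\pi_{jk^*}$. So (5) gives $\pi_{jk^*}\omega_j\le\|G_j\|/\sqrt{a_j}$. The other indices $j\le k^*$ lie within distance $1$ of $t$. Thus

$$\Omega_{k^*}\le\frac1{64}+\sum_{j\le k^*}\pi_{jk^*}\omega_j\le\frac1{64}+C\sqrt\lambda\,\epsilon'\le\frac1{32}.$$

The second term in (6) is then at most $16\,\Omega_{k^*}\le1/2$, which contradicts (6). ∎

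#### 2) The recovery problem

By the Gilbert–Varshamov bound, for large $m$ there is a code $\mathcal C\subset\{\pm1\}^m$ of size $\lceil2^{0.9m}\rceil$ whose Hamming distances exceed $0.01m$. After division by $\sqrt m$, its words are unit vectors more than $0.2$ apart.

Draw $b=(b_1,\dots,b_K)$ uniformly from $\mathcal C^K$. The parties receive two kinds of input, which are independent given $b$.

- **Gaussians.** For each $k$ there are finitely many independent jointly Gaussian pairs $(X,Y)\in\mathbb R^m\times\mathbb R$. They have standard marginals and $\mathbb E[XY]=\rho_k$, where $\rho_k=\delta b_k$ for a parameter $\delta>0$. The client receives every $X$, and the server receives every $Y$.
- **Lists.** Let $p=2^{-m/2}$. Under the *null* law, $\mathcal A_k,\mathcal B_k\subseteq\mathcal C$ contain each word independently with probability $p$. The actual lists follow the null law conditioned on $b_k\in\mathcal A_k\cap\mathcal B_k$ for all $k$. The client receives the $\mathcal A_k$, and the server receives the $\mathcal B_k$.

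The client must recover $b$. In Section D, the Gaussians will implement the hints and the lists will implement the $\omega_k$.

Write $\nu_\Gamma$ for the Gaussian law of two vectors with standard marginals and cross-covariance $\Gamma$.

**Lemma 2 (Rectangles under a random correlation).** *Let $\Gamma$ be a random matrix with $\mathbb E\Gamma=0$, $\mathbb E\Gamma\Gamma^\top\preceq\alpha I$, and $\|\Gamma\|^2\le\alpha'\le1/4$ almost surely. For all measurable sets $R_c,R_s$,*

$$\mathbb E_\Gamma\,\nu_\Gamma(R_c\times R_s)\ \ge\ \nu(R_c)^{1+3\alpha}\,\nu(R_s)^{1+3\alpha'}.$$

*Proof.* Assume both sets have positive measure. By (T), there are maps $u,w$, independent of $\Gamma$, such that $G+u(G)$ and $G'+w(G')$ have laws $\nu(\cdot\mid R_c)$ and $\nu(\cdot\mid R_s)$, and

$$\mathbb E\|u\|^2\le-2\log\nu(R_c),\qquad\mathbb E\|w\|^2\le-2\log\nu(R_s). \tag{7}$$

Fix $\Gamma$. Let $Z=(G,G')\sim\nu_\Gamma$ have covariance $\Sigma$, and put $e=(u(G),w(G'))$. Let

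$$\Lambda(z)=\log\frac{d\nu_\Gamma}{d\nu_0}(z)=\text{const}-\tfrac12z^\top(\Sigma^{-1}-I)z.$$

The law of $Z+e$ is supported on $R_c\times R_s$. By data processing, the mutual information between its two components is at most $I(G;G')=\mathbb E\Lambda(Z)$. Hence

$$-\log\nu_\Gamma(R_c\times R_s)\le\mathrm{KL}(\mathrm{Law}(Z+e)\,\|\,\nu_\Gamma)\le-\log\big(\nu(R_c)\nu(R_s)\big)-\mathbb E[\Lambda(Z+e)-\Lambda(Z)].$$

The first block of $(\Sigma^{-1}-I)Z$ has conditional mean zero given $G$, and the second has conditional mean zero given $G'$. So the term linear in $e$ has zero expectation.

Write $\Sigma=I+E$. Then $\Sigma^{-1}-I=-E+E\Sigma^{-1}E$ and $\|\Sigma^{-1}\|\le2$, which gives

$$\mathbb E[\Lambda(Z+e)-\Lambda(Z)]\ge\mathbb E\langle\Gamma^\top u,w\rangle-\mathbb E\|\Gamma^\top u\|^2-\alpha'\mathbb E\|w\|^2.$$

Applying (G) to each coordinate,

$$\mathbb E\langle\Gamma^\top u,w\rangle\ge\langle\Gamma^\top\mathbb Eu,\mathbb Ew\rangle-\tfrac12\mathbb E\|\Gamma^\top u\|^2-\tfrac12\alpha'\mathbb E\|w\|^2.$$

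Average over $\Gamma$. The term linear in $\Gamma$ vanishes, and (7) gives

$$\mathbb E_\Gamma\log\nu_\Gamma(R_c\times R_s)\ge(1+3\alpha)\log\nu(R_c)+(1+3\alpha')\log\nu(R_s).$$

Jensen's inequality completes the proof. ∎

Let $\mathbb P_\rho$ denote the input law with correlations $\rho=(\rho_1,\dots,\rho_K)$ and with independent *null* lists. Put $\tau=40\delta$, and assume from now on that $m\delta^2\le10^{-5}$.

**Lemma 3 (Perturbing the correlations).** *Fix a protocol with budgets $U,D$, and an event $\mathcal E$ determined by its transcript and the lists. Let $\zeta$ be uniform on $[-20\delta,20\delta]^{Km}$. For every $b$,*

$$\mathbb E_\zeta\,\mathbb P_{\delta b+\zeta}(\mathcal E)\ \ge\ \mathbb P_{\delta b}(\mathcal E)^{1.1}\;2^{-3\tau^2(U+mD)}.$$

*Proof.* Generate the Gaussian inputs as $(Z+Z')/\sqrt2$, where $Z,Z'$ are independent and $Z$ has correlations $2\delta b$. If $Z'$ has zero correlations, the result has correlations $\delta b$. If $Z'$ has correlations $2\zeta$, the result has correlations $\delta b+\zeta$.

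In the second case, the cross-covariance of $Z'$ is block diagonal, and its blocks are the columns $2\zeta_k$. It satisfies Lemma 2 with $\alpha=\tau^2$ and $\alpha'=m\tau^2$.

Condition on $Z$, the lists and the protocol's randomness. Each transcript then corresponds to a rectangle $R_c\times R_s$ in the variable $Z'$. Apply Lemma 2 to the rectangles in $\mathcal E$, and remove the conditioning:

$$\mathbb E_\zeta\,\mathbb P_{\delta b+\zeta}(\mathcal E)\ge\mathbb E_{\delta b}\big[\mathbf 1_{\mathcal E}\,\nu(R_c)^{3\tau^2}\nu(R_s)^{3m\tau^2}\big].$$

Here $R_c\times R_s$ is the rectangle of the realized transcript.

A fixed server input is consistent with at most $2^U$ transcripts. So the measures $\nu(R_s)$ sum to at most $2^U$ over all transcripts, and $\mathbb E_{\delta b}[1/\nu(R_c)]\le2^U$. Let $P=\mathbb P_{\delta b}(\mathcal E)$, which we may assume positive. Jensen's inequality gives

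$$\mathbb E_{\delta b}[\log\nu(R_c)\mid\mathcal E]\ge\log(P2^{-U}),$$

and symmetrically $\mathbb E_{\delta b}[\log\nu(R_s)\mid\mathcal E]\ge\log(P2^{-D})$. A second application gives the lower bound

$$P\,(P2^{-U})^{3\tau^2}(P2^{-D})^{3m\tau^2}.$$

The claim follows because $6m\tau^2\le0.1$. ∎

**Lemma 4 (Finding common elements).** *Let two parties hold sets $\mathcal A,\mathcal B$ that contain each element of a finite universe independently with probability $p<1/36$. Suppose the transcript of a deterministic protocol with at most $N$ bits names $K$ distinct elements. They all lie in $\mathcal A\cap\mathcal B$ with probability at most $(37Qp)^K$, where $Q=\lceil2N+4+K\log_2(1/p)\rceil$.*

*Proof.* Append one bit from each party stating whether it holds all $K$ elements. We run this protocol while asking extra questions, each answered by one party from its own set. Given the history, the two sets remain independent, and are conditioned on some events $\mathcal F_A$ and $\mathcal F_B$.

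We maintain sets $J_A\subseteq\mathcal A$ and $J_B\subseteq\mathcal B$, initially empty. Call the first party *spread* if

$$\mathbb P(I\subseteq\mathcal A\mid\mathcal F_A)\le(36p)^{|I|}\quad\text{for every }I\text{ disjoint from }J_A.$$

This definition and the following two rules apply symmetrically to both parties.

*Restoration.* After any message from the first party, choose an inclusion-maximal set $I$, disjoint from $J_A$, with $\mathbb P(I\subseteq\mathcal A\mid\mathcal F_A)\ge(36p)^{|I|}$. The empty set satisfies this inequality, so a choice exists. Ask whether $I\subseteq\mathcal A$. If not, update $\mathcal F_A$ and repeat. If so, update $\mathcal F_A$, add $I$ to $J_A$, and stop. By maximality, the party is now spread.

*Check.* If $I\setminus J_B$ is nonempty, the other party sends one bit for each of its elements, stating whether it holds that element. Those it holds are *hits*. A check counts as a message, so it triggers a restoration and possibly another check. The original protocol resumes when no check is due.

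No element is checked twice. When a party is spread, every element it is known to hold belongs to its set $J$. A successful run therefore has at least $K$ hits.

The party answering a check is always spread. So any $K$ prescribed positions in the sequence of checked elements are all hits with probability at most $(36p)^K$. The probability of $K$ hits among the first $Q$ positions is thus at most $(36Qp)^K$.

The number of checked elements is at most $J=|J_A|+|J_B|$, which we now bound. Define

$$\Theta=\frac{(36p)^J}{\mathbb P(\mathcal F_A)\,\mathbb P(\mathcal F_B)}.$$

Since $\mathbb P(\mathcal F_A)\le p^{|J_A|}$ and $\mathbb P(\mathcal F_B)\le p^{|J_B|}$, we have $\Theta\ge36^J$.

A message of $l\ge1$ bits multiplies $\sqrt\Theta$ by at most $2^{l/2}$ in expectation. A restoration multiplies $\Theta$ by at most $1/\phi$, where $\phi$ is the conditional probability of all its negative answers. Since $\mathbb P(\phi\le x)\le x$, we have $\mathbb E\phi^{-1/2}\le2$. A message and its restoration together multiply $\sqrt\Theta$ by at most $3^l$ in expectation.

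Hence $\sqrt\Theta\cdot3^{-(\text{message bits so far})}$ is a supermartingale starting at $1$. At the end there are at most $N+2+J$ message bits, so $\mathbb E\,2^J\le3^{N+2}$. Markov's inequality gives $\mathbb P(J>Q)\le p^K$. Adding the two probabilities proves the lemma. ∎

**Lemma 5 (Cost of recovery).** *Let $m\delta^2\le10^{-5}$ and $m\ge C\log(K/\delta)$. If the client recovers $b$ with probability at least $1/2$, then*

$$U+mD\ge cKm/\delta^2\qquad\text{and}\qquad D\ge0.4Km-1.$$

*Neither bound depends on the number of Gaussian pairs.*

*Proof.* Let the client announce its answer, so that the uplink budget becomes $U'=U+Km$. We may assume $U'+D\le Km/\delta^2$, since otherwise the first bound holds. The quantity $Q$ of Lemma 4 then satisfies $37Q\le2^{0.1m}$.

Let $\mathcal E_b$ be the event that the answer is $b$ and that $b_k\in\mathcal A_k\cap\mathcal B_k$ for all $k$. The actual lists are null lists conditioned on an event of probability $p^{2K}=2^{-Km}$. Hence

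$$\mathbb E_b\,\mathbb P_{\delta b}(\mathcal E_b)\ge2^{-Km-1}.$$

The events $\mathcal E_b$ are disjoint. Condition on the Gaussians and the randomness, and apply Lemma 4 to the universe $\{1,\dots,K\}\times\mathcal C$. For every admissible $\rho$,

$$\sum_b\mathbb P_\rho(\mathcal E_b)\le(37Qp)^K\le2^{-0.4Km}.$$

For each $b$, the density of $\delta b+\zeta$ is at most $1.05^{Km}$ times the uniform density on $[-21\delta,21\delta]^{Km}$. Combining these facts with Lemma 3 and Jensen's inequality,

$$2^{-1.1(Km+1)-3\tau^2(U'+mD)}\le\mathbb E_b\mathbb E_\zeta\,\mathbb P_{\delta b+\zeta}(\mathcal E_b)\le|\mathcal C|^{-K}\,1.05^{Km}\,2^{-0.4Km}\le2^{-1.22Km}.$$

So $3\tau^2(U'+mD)\ge0.1Km$. As $\delta$ is small, subtracting the $Km$ added bits leaves the first bound.

For the second bound, return to the original protocol. A fixed client input and fixed randomness allow at most $2^D$ answers. The client's Gaussians are independent of $b$ and the lists. The joint probability of any $b$ and any client lists is at most $(p|\mathcal C|)^{-K}$ times the null probability of those lists. The success probability is therefore at most $2^{D-0.4Km}$. ∎

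### D. Proof of Theorem 2

*Parameters.* Set

$$m=\lfloor\kappa\rfloor-1,\quad\lambda=2\lceil\log_2T\rceil,\quad K=\lfloor c_1T/\lambda^3\rfloor,\quad q'=\lfloor q/6\rfloor.$$

Let $\epsilon_0=c/\sqrt\lambda$ be half the threshold in Lemma 1(iii). Put $\sigma_0=\sigma\epsilon_0/\epsilon$ and $\delta^2=C_1/(q'\sigma_0^2)$. Here $c_1$ is a small absolute constant and $C_1$ is a large one. The hypotheses of the theorem give $m\delta^2\le C\lambda/T\le10^{-5}$ and $m\ge C\log(K/\delta)$, so Lemma 5 applies.

*The split model.* Draw an instance of the recovery problem with $nq'$ Gaussian pairs for each $k$, and let $v_k=b_k/\sqrt m$. Arrange the pairs as matrices $X_{kj}\in\mathbb R^{q'\times m}$ and vectors $Y_{kj}\in\mathbb R^{q'}$, for $j\le n$. Examples are uniform on $\{1,\dots,n\}$. The client parameter is $\theta=(t,x_1,\dots,x_K)$, and the server has no trainable parameters.

On example $j$, the client outputs

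$$z=(j,\ \theta,\ \phi_1,\dots,\phi_K,\ w_0,\dots,w_4),$$

where

$$\phi_k=\sum_{a\in\mathcal A_k}\varphi(y_k-a/\sqrt m),\qquad w_r=\sum_{k\equiv r\ (\mathrm{mod}\ 5)}\beta(t-k)\,X_{kj}S(y_k).$$

This uses $2+K(m+1)+5q'\le q$ coordinates. The rest are set to zero.

The server reads $\theta$ from $z$ and evaluates (3) with two substitutions. First, it replaces $\omega_k$ by

$$1-\phi_k\sum_{a\in\mathcal B_k}\varphi(y_k-a/\sqrt m).$$

Second, after expanding the squares in the hints, it replaces $\sum_k\beta(t-k)\langle v_k,S(y_k)\rangle$ by

$$\frac1{q'\delta\sqrt m}\sum_{j,k}\beta\big(4(z_1-j)\big)\,\tilde\beta(t-k)\,\langle Y_{kj},w_{k\bmod5}\rangle.$$

Here $\tilde\beta$ is smooth, equals $1$ on $[-2,2]$, and vanishes outside $(-3,3)$. Each party can construct its sub-model from its own input.

*The resulting loss.* Except with probability $K|\mathcal C|p^2\le0.01$, we have $\mathcal A_k\cap\mathcal B_k=\{b_k\}$ for all $k$. The bumps around different codewords have disjoint supports, so the first substitution is then exact. The loss on example $j$ is

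$$f_j=F_v-\sum_k\beta(t-k)\,\langle\hat v_{kj}-v_k,\,S(y_k)\rangle,\qquad\hat v_{kj}=\frac{X_{kj}^\top Y_{kj}}{q'\delta\sqrt m}. \tag{8}$$

Given $b$, the vectors $\hat v_{kj}$ are independent, with mean $v_k$ and $\mathbb E\|\hat v_{kj}-v_k\|^2\le2/(q'\delta^2)$. Take $n$ polynomially large. By Chebyshev's inequality, with probability at least $0.99$, for every $k$,

$$\Big\|\frac1n\sum_j\hat v_{kj}-v_k\Big\|\le c\,\epsilon_0,\qquad\frac1n\sum_j\|\hat v_{kj}-v_k\|^2\le\frac4{q'\delta^2}. \tag{9}$$

With probability at least $0.99$, all Gaussian entries are also polynomially bounded. Call the input *good* if these three events hold.

At most four terms of the sum in (8) are active at any point. Each depends only on $(t,x_k)$, and its derivatives of order at most two are bounded by $C\|\hat v_{kj}-v_k\|$. On a good input, Lemma 1 and (9) therefore give the following properties of $F_0=\frac1n\sum_jf_j$, with $L_0=C\lambda^2$:

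- its gap is at most $CK$, and its gradient variance is at most $\sigma_0^2$;
- $\|\nabla^2F_0\|\le L_0$, and the nuclear norm of $\nabla^2F_0$ is at most $(m+1)L_0\le\kappa L_0$;
- $\|\nabla F_0-\nabla F_v\|\le\epsilon_0$ everywhere.

*Scaling.* Put $r=\epsilon L_0/(\epsilon_0L)$ and

$$F(\theta)=\frac{\epsilon r}{\epsilon_0}\,F_0(\theta/r).$$

The client rescales its parameter, and the server rescales its loss. The new instance has smoothness at most $L$, variance at most $\sigma^2$, and effective rank at most $\kappa$. Its gap is at most $CK\lambda^3\epsilon^2/L\le\Delta$. The formulas for the two sub-models show that Assumption 4 holds with a polynomial $M$.

*The reduction.* Run an $\epsilon$-accurate protocol on this instance, and stop it if it would exceed either budget. With probability at least $0.97\cdot\frac23>\frac12$, the input is good and $\|\nabla F(\hat\theta)\|\le\epsilon$. Then $\|\nabla F_v(\hat\theta/r)\|\le2\epsilon_0$. By Lemma 1(iii), the client recovers $b$ by rounding each $y_k$ to the nearest normalized codeword. Lemma 5 now gives

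$$D+\frac Um\ge\frac{cK}{\delta^2}\ge\frac{c\,qT\sigma^2}{\lambda^4\epsilon^2},\qquad D\ge0.4Km-1\ge\frac{c\,\kappa T}{\lambda^3}.$$

Since $m\ge\kappa/2$, the theorem follows. ∎

### E. Proof of Theorem 3

By (8) and (9), a good instance satisfies $\frac1n\sum_j\|\nabla^2f_j\|^2\le C(L_0^2+\sigma_0^2)$ at every point. Integrating along segments and rescaling shows that an instance built with smoothness $L'$ satisfies Assumption 5 with constant $CL'\sigma/\epsilon$.

Apply the construction of Theorem 2 with $L'=cL\epsilon/\sigma$ and $\kappa'=\kappa L/L'$. Its hypotheses hold, because $T'=cT\epsilon/\sigma$ is large, $\kappa'\ge\kappa$, and $\kappa'T'=\kappa T$. The resulting instances satisfy Assumptions 1–5 with the parameters $L$ and $\kappa$. Substituting $L'$ and $\kappa'$ into the two bounds of Theorem 2 gives the claim. ∎
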